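\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Kashin's theorem for infinite-dimensional Kolmogorov widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by Compressive Sensing, Kounchev introduced widths in which the approximating space is the solution space of an elliptic equation, and the order of the equation replaces the dimension. For equations with constant coefficients in the ball of $\R^n$, we determine the decay exponent of these widths for every compact Sobolev embedding $W_p^s\subset L_q$. An analog of Kashin's theorem holds, with a logarithmic factor which in general cannot be removed. For small smoothness, a single equation beats, by a power, every linear space whose dimension equals the number of its coefficients. The classical loss of rate for small smoothness disappears altogether when $q\ge 2n/(n-1)$.
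\end{abstract}

\section{Introduction}

The theory of widths began with Kolmogorov's computation \cite{Kol} in $L_2$. Its connection with Compressive Sensing rests on a later discovery of Kashin \cite{Ka1}: in $L_q$ with $q>2$, random subspaces can approximate a Sobolev class much better than polynomials. With this connection in mind, Kounchev \cite{K1,K2} proposed a multidimensional theory in which one approximates by the solutions of an elliptic equation of order $2M$, together with $N$ further functions. He found the widths of $\{\|\Delta^ru\|_2\le1\}$ in $L_2$ for $M\le r$. This is a counterpart of Kolmogorov's theorem. Here we prove the counterpart of Kashin's theorem, for equations with constant coefficients.

Let $n\ge2$, let $B_R\subset\R^n$ be the open ball of radius $R$ about $0$, and let $B=B_1$. Functions are complex-valued, $1\le p,q\le\infty$, and $D=-i\nabla$. For a polynomial $Q\ne0$ put
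\[
S(Q)=\{u\in L_q(B):Q(D)u=0\text{ in }B\}.
\]
The \textbf{infinite-dimensional widths} of $K\subset L_q(B)$ are
\[
\delta_{M,N}(K,L_q)=\inf_{\deg Q\le2M,\ \dim F\le N}\dist(S(Q)+F,K),
\]
where $\dist(X,K)=\sup_{f\in K}\inf_{u\in X}\|f-u\|_{L_q(B)}$. The set $K$ will be one of the classes
\begin{align*}
W_p^s&=\{f|_B:\|(1-\Delta)^{s/2}f\|_{L_p(\R^n)}\le1\},\\
K^*_{r,p}&=\{f\in L_q(B):\|\Delta^rf\|_{L_p(B)}\le1\},\qquad s=2r.
\end{align*}
The second is the $L_p$ version of Kounchev's class. We always assume the condition for compact Sobolev embedding,
\[
\sigma:=s-n(1/p-1/q)_+>0 .
\]
In the main case $q>\max(p,2)$ we also put
\begin{gather*}
\alpha=\frac12-\frac1q,\qquad
\beta=\frac12-n\alpha=\frac nq-\frac{n-1}2,\qquad
\theta=\min\Big(1,\frac{1/p-1/q}{\alpha}\Big),\\
\gamma=\sigma+n\theta\alpha=s-n(1/p-1/2)_+ .
\end{gather*}
In this case our main result, Theorem \ref{Tmain}, gives
\begin{equation}\label{new}
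\delta_{M,0}(K,L_q)=M^{-\min\{\gamma,\ \sigma/(2\beta_+)\}+o(1)},
\end{equation}
with $\sigma/0=\infty$. An equation of order $2M$ has about $M^n$ coefficients, so it is natural to compare (\ref{new}) with the ordinary Kolmogorov width
\begin{equation}\label{old}
d_{M^n}(W_p^s,L_q)=M^{-\min\{\gamma,\ \sigma q/2\}+o(1)}.
\end{equation}
Kashin's exponent $\gamma$ appears in both. However $2\beta_+<2/q$ for finite $q$, so (\ref{new}) is better by a power whenever $\sigma q/2<\gamma$. For $q\ge2n/(n-1)$, the critical exponent of Fourier restriction theory, the exponent in (\ref{new}) equals $\gamma$ for \emph{all} $\sigma>0$.

For example, take $W_2^{1/2+\sigma}$ in $L_4$ on the disc, with $0<\sigma<1/2$. One equation of order $2M$ gives the error $M^{-1/2-\sigma+o(1)}$. A finite-dimensional space needs dimension $M^{1+1/(2\sigma)+o(1)}$ to match it, and this exponent is unbounded as $\sigma\to0$.

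We also show that a logarithmic loss in (\ref{new}) does occur, that polyharmonic functions miss the optimal rate by a power, and that the same formulas govern recovery from Fourier data on an algebraic hypersurface.

Below, $c,C,C_0,\dots$ are positive constants which may depend on $n,p,q,s$. The parameters $M$ and $R$ are always sufficiently large.

\section{Kashin's result -- a reminder}

The Kolmogorov width is $d_N(K,L_q)=\inf_{\dim F\le N}\dist(F,K)$. For $q\le\max(p,2)$ one has $d_N(W_p^s,L_q)\asymp N^{-\sigma/n}$. For $q>\max(p,2)$ one has (\ref{old}), with exact order when $\gamma\ne\sigma q/2$. The exponent $\gamma$ comes from \cite{Ka1}, and the \emph{small smoothness} exponent $\sigma q/2$ was discovered in \cite{Ka2}. See \cite{Pi,Vy} for the general statement and its history.

From this theory we need only a lower bound. Let $U_p^H$ be the unit ball of $\ell_p^H$.

\begin{proposition}\label{Pfin}
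For $1\le k\le H/4$,
\[
d_k(U_p^H,\ell_q^H)\ge c\max\big\{H^{1/q-1/p},\ \min(1,H^{1/q}k^{-1/2})\big\}.
\]
\end{proposition}

The first bound follows from H\"older's inequality and the Pietsch--Stesin identity $d_k(U_\infty^H,\ell_1^H)=H-k$. The second holds already for $U_1^H$. For $2<q<\infty$ it is in \cite{Gl}. For $q\le2$ it follows from $d_k(U_1^H,\ell_2^H)=\sqrt{1-k/H}$, and for $q=\infty$ from the same identity on $4k$ coordinates; see \cite{Pi} for both identities. The complex case reduces to the real one, with $2k$ in place of $k$, by taking real parts.

Apart from \cite{K1,K2}, the closest earlier work is Kounchev's Jackson theorem for polyharmonic functions \cite{K3} and the theory of trigonometric widths of Ismagilov, Maiorov and Makovoz \cite{Is,Mai,Mak}. In the latter one selects finitely many frequencies, so the error cannot go below the Kolmogorov width. In contrast, $S(Q)$ contains the exponentials of a whole hypersurface, and our gain comes from its curvature.

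We use two standard properties of $W_p^s$. The spectrum of a function is the support of its Fourier transform.
\begin{itemize}
\item[(W1)] Each member is the restriction of a sum $\sum_{R=1,2,4,\dots}f_R$, where $f_R$ has spectrum in $\overline B_R$ and $\|f_R\|_{L_p(\R^n)}\le CR^{-s}$.
\item[(W2)] If $g$ has spectrum in $\overline B_R$, $R\ge1$, and $\|g\|_{L_p(\R^n)}\le cR^{-s}$, then $g|_B$ is a member.
\end{itemize}
Clearly $K^*_{r,p}$ satisfies (W2). It satisfies (W1) modulo solutions of $\Delta^ru=0$. Indeed, let $\mathcal G$ be the radial fundamental solution of $\Delta^r$, and let $\mathcal G_0$ be its product with a smooth cutoff equal to $1$ on $B_3$. For $f\in K^*_{r,p}$ the function $g=\mathcal G_0*(1_B\Delta^rf)$ satisfies $\|g\|_p+\|\Delta^rg\|_p\le C$ on $\R^n$, hence (W1), and $\Delta^r(f-g)=0$ in $B$.

\section{Random spheres and algebraic hypersurfaces}

In this section $q>2$, $R$ is an integer, $L=\log R$, and
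\[
\Gamma=\Z^n\cap[-2R,2R]^n,\qquad
\Xi=\frac{2\pi}{8R+1}(\Gamma-\Gamma),\qquad
I=[-\pi-1,\pi+1]^n .
\]
A vector $a\in\mathbb C^\Gamma$ is \emph{$k$-sparse} if it has at most $k$ nonzero entries. Put $\hat a(\xi)=\sum_ya_ye^{-iy\cdot\xi}$. For a measure $\nu$ put $\check\nu(x)=\int e^{ix\cdot\xi}d\nu(\xi)$, and let $\|\nu\|$ be its total variation.

\begin{definition}
A real polynomial $P\ne0$ is \textbf{$(R,k,\eta)$-admissible} if for every $k$-sparse $a\in\mathbb C^\Gamma$ there is a complex measure $\nu$ on $I\cap\{P=0\}$ with
\begin{equation}\label{adm}
\|\nu\|\le2\sqrt k\,\|a\|_2,\qquad\|a-\check\nu\|_{\ell_q(\Gamma)}\le\eta\|a\|_2 .
\end{equation}
\end{definition}

Let $\xi_1,\dots,\xi_m$ be independent and uniformly distributed in $\Xi$. For functions on $\Xi$, write $\E$ for the uniform mean and $\E_m$ for the mean over this sample. The exponentials $e^{iz\cdot\xi}$, $z\in\Gamma-\Gamma$, are orthonormal with respect to $\E$.

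We use the restricted isometry theorem of Cand\`es--Tao and Rudelson--Vershynin \cite{CT,RV}, in the form \cite[Theorem 12.31]{FR}. If $k\le R^n$ and $m\ge C_1kL^4$, then with probability at least $1-1/R$,
\begin{equation}\label{rip}
\big|\E_m|\hat a|^2-\|a\|_2^2\big|\le\tfrac12\|a\|_2^2
\qquad\text{for all $2k$-sparse }a.
\end{equation}
For a function $w$ on $\Z^n$ define an operator on $\mathbb C^\Gamma$ by
\[
(E_wa)(x)=\sum_{y\ne x}\E_m\big[e^{i(x-y)\cdot\xi}\big]\,w(x-y)\,a_y .
\]
Thus (\ref{rip}) bounds $E_1$ on sparse vectors. We need a bound for oscillating $w$ which depends only on $\sup|w|$.

\begin{theorem}\label{Trip}
Let $k\le R^n$ and $m\ge C_1kL^4$, and fix $w$ with $|w|\le1$. With probability at least $1-2/R$, (\ref{rip}) holds and
\[
|\langle E_wa,b\rangle|\le CL\|a\|_2\|b\|_2\qquad\text{for all $k$-sparse }a,b.
\]
\end{theorem}

We postpone the proof to the Appendix.

For $t\ge1$, let $\mu$ be the average of the normalized surface measures on the $m$ spheres $|\xi-\xi_l|=1/t$. These spheres lie in $I$. Let $\kappa(z)$ be the mean of $e^{iz\cdot\omega/t}$ over $|\omega|=1$. Then $\kappa(0)=1$, and the classical decay of Bessel functions gives
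\begin{equation}\label{decay}
|\kappa(z)|\le C(1+|z|/t)^{-(n-1)/2}.
\end{equation}
The measure $\nu_a=\hat a\,\mu$ satisfies
\begin{equation}\label{ident}
\|\nu_a\|\le\|a\|_1,\qquad\check\nu_a=a+E_\kappa a\quad\text{on }\Gamma .
\end{equation}

\begin{proposition}\label{Psmall}
For every integer $t$ with $2\le t\le R$ there is an $(R,t^n,\eta)$-admissible polynomial of degree at most $CtL^5$, where
\[
\eta=CL^2t^{-n\alpha}(R/t)^{\beta_+}.
\]
\end{proposition}

\begin{proof}
\textbf{1.} Put $k=t^n$ and $m=\lceil C_1kL^4\rceil$. As in Tomas's argument \cite{To}, split $\kappa=\sum_T\kappa_T$ on $\Gamma-\Gamma$, with dyadic $T\le CR/t$. Here $\kappa_1$ is the restriction to $|z|\le t$, and for $T\ge2$, $\kappa_T$ is the restriction to $Tt/2<|z|\le Tt$. By (\ref{decay}) and Theorem \ref{Trip}, with probability $1-O(L/R)$ we have (\ref{rip}) and
\begin{equation}\label{piece}
|\langle E_{\kappa_T}a,b\rangle|\le CLT^{-(n-1)/2}\|a\|_2\|b\|_2
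\end{equation}
for all $T$ and all $k$-sparse $a,b$.

A ball of radius $4/t$ contains a given $\xi_l$ with probability at most $Ct^{-n}$. By Chernoff's bound, with probability at least $1-1/R$, every such ball centered in $\Xi$ contains at most $CL^4$ sample points, counted with multiplicity. Fix a sample with all these properties.

\textbf{2.} Let $a$ be $k$-sparse with $\|a\|_2=1$, and put $v_T=E_{\kappa_T}a$. By (\ref{piece}), any $k$ entries of $v_T$ have $\ell_2$ norm at most $CLT^{-(n-1)/2}$. Hence, off the set $\Omega_T$ of its $k$ largest entries,
\[
|v_T|\le CLT^{-(n-1)/2}k^{-1/2}.
\]
Now split $a$ along a tiling by cubes of side $Tt$. The image of each part is supported on at most $CT^nk$ points, and these supports have bounded overlap. Applying (\ref{piece}) to groups of $k$ points gives
\[
\|v_T\|_2\le CLT^{-(n-1)/2}T^{n/2}.
\]
The inequality $\|v\|_q\le\|v\|_2^{2/q}\|v\|_\infty^{1-2/q}$ now yields
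\begin{equation}\label{off}
\|v_T\|_{\ell_q(\Gamma\setminus\Omega_T)}\le CLk^{-\alpha}T^\beta .
\end{equation}

\textbf{3.} By (\ref{rip}), the compression of the Hermitian matrix $E_1$ to any $2k$ coordinates has norm at most $1/2$. The same holds for $E_\kappa$, which is an average of conjugates of $E_1$ by the diagonal unitary matrices $(e^{ix\cdot\omega/t})_x$.

Let $a'$ consist of the $k$ largest entries of $-E_\kappa a$, and let $e$ consist of the others. Then $\|a'\|_2\le1/2$ and $\|e\|_\infty\le k^{-1/2}$. Use the last bound on $\bigcup_T\Omega_T$, which has at most $CLk$ points, and use (\ref{off}) elsewhere. By (\ref{ident}),
\[
a=\check\nu_a+a'+e,\qquad\|e\|_q\le CL^2k^{-\alpha}(R/t)^{\beta_+}.
\]
Repeat this with $a'$ in place of $a$, and sum the geometric series. We obtain (\ref{adm}) with a measure $\nu$ on the union of the spheres.

\textbf{4.} It remains to approximate these $m$ spheres by a hypersurface of low degree. By step 1 and greedy coloring, the centers split into at most $CL^4$ classes, each $4/t$-separated. Let $\mathcal T_d$ be the Chebyshev polynomial. For each class put
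\[
g(v)=\mathcal T_d\Big(1+\frac{4t^{-2}-v}{100n}\Big),\qquad
P_{\rm cl}(\xi)=\sum_{l\in\text{class}}g(|\xi-\xi_l|^2)-g(t^{-2}).
\]
For $4t^{-2}\le v\le100n$ we have $|g(v)|\le1$. For $1<x\le2$ we have $\mathcal T_d'(x)\ge\mathcal T_d(x)-1$ by convexity, and $\mathcal T_d(x)\ge\frac12(1+\sqrt{x-1})^d$. Put $\rho=R^{-2n-2}$. Taking $d=\lceil CtL\rceil$, we can therefore ensure
\[
-g'(v)>mt/\rho\qquad\text{for }0\le v\le9/(4t^2).
\]
At the points $\xi_l+(t^{-1}\pm\rho)\omega$, $|\omega|=1$, the other centers of the class contribute at most $m$ to $|P_{\rm cl}|$. The difference $g(|\xi-\xi_l|^2)-g(t^{-2})$ has sign $\mp$ there and modulus greater than $m$. So $P_{\rm cl}$ vanishes between these two points.

Let $P$ be the product of the $P_{\rm cl}$. Its degree is at most $CtL^5$, and every point of the spheres is within $\rho$ of $I\cap\{P=0\}$. Push $\nu$ forward to this set by a Borel map which moves points by at most $\rho$. The change of $\check\nu$ in $\ell_q(\Gamma)$ is at most $C|\Gamma|^{1/2}R\rho\|\nu\|\le CR^{-n-1}$, which is absorbed in $\eta$.
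\end{proof}

For very sparse vectors, spheres of radius one give a bound without logarithms.

\begin{proposition}\label{Punit}
Let $\beta>0$ and fix $A>0$. If $m\ge R^\beta$, $k\le L^A$ and $R\ge R_0(A)$, there is an $(R,k,Cm^{-1/2}R^\beta)$-admissible polynomial of degree $2m$.
\end{proposition}

\begin{proof}
Take $t=1$ and $P=\prod_l(|\xi-\xi_l|^2-1)$. By (\ref{ident}) it suffices to bound $\|E_\kappa a\|_q$ for $k$-sparse unit vectors $a$. Write $mE_\kappa a=\sum_lX_l$, where $X_l$ is the contribution of $\xi_l$. The $X_l$ are independent and centered.

By (\ref{decay}), $\|\kappa\|_{\ell_q(\Gamma-\Gamma)}\le CR^\beta$. Hence $\|X_l\|_q\le U:=C\sqrt kR^\beta$. Orthogonality gives $\E|X_l(x)|^2\le\sum_y|\kappa(x-y)|^2|a_y|^2$, and the right side has norm at most $CR^{2\beta}$ in $\ell_{q/2}(\Gamma)$. Rosenthal's inequality \cite{Ro} states that
\[
\E\Big|\sum_lX_l(x)\Big|^q\le C\big(m\E|X_1(x)|^2\big)^{q/2}+Cm\,\E|X_1(x)|^q .
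\]
Summing over $x$, we get $\E\|\sum X_l\|_q\le C(\sqrt mR^\beta+m^{1/q}U)\le C\sqrt mR^\beta$.

If $\|b\|_{q'}\le1$, then $\|b\|_2\le1$. Parseval's identity and $|\kappa|\le1$ give $\E|\langle X_l,b\rangle|^2\le\E|\hat a\hat b|^2\le k$. With this variance bound, Talagrand's concentration inequality \cite{Bo} states that with probability at least $1-e^{-v}$,
\[
\Big\|\sum X_l\Big\|_q\le2\E\Big\|\sum X_l\Big\|_q+C\sqrt{mkv}+CUv .
\]
For $v=CkL$ the last two terms are $o(\sqrt mR^\beta)$. This $v$ permits a union bound over all supports of size $k$ and, for each support, over a $\frac12$-net of the unit sphere with at most $5^{2k}$ points. Since $E_\kappa$ is linear, the bound extends to all $k$-sparse unit vectors at the cost of a factor $2$.
\end{proof}

\section{A Jackson type theorem and the order of the widths}

Put
\[
\varepsilon_M=\begin{cases}
M^{-\sigma},& q\le\max(p,2),\\
M^{-\gamma}(\log M)^{7\gamma+3},& q>\max(p,2),\ \sigma\ge\theta\beta,\\
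M^{-\sigma/(2\beta)},& q>\max(p,2),\ \sigma<\theta\beta .
\end{cases}
\]

\begin{theorem}\label{TJ}
Let $K=W_p^s$ or $K=K^*_{r,p}$. There is an operator $Q(D)$ with real constant coefficients and principal part $(-\Delta)^M$ such that
\[
\dist(S(Q),K)\le C\varepsilon_M .
\]
\end{theorem}

\begin{proof}
Let $f=\sum f_R$ be as in (W1). By the inequalities of Nikolskii and H\"older, $\|f_R\|_{L_q(B)}\le CR^{-\sigma}$. We first construct a real polynomial $P\neq0$ of degree at most $M/4$, independent of $f$, and a measure $\nu$ on its real zeros with $\|f-\check\nu\|_{L_q(B)}\le C\varepsilon_M$. The polynomial will be the product of the factors chosen below.

\textbf{1. Low frequencies.} Let $t$ be a power of $2$. Multiply $\sum_{R\le t}f_R$ by a fixed function in $C_c^\infty((-\pi,\pi)^n)$ which equals $1$ on $B$. For $|\lambda|>2t$, the Fourier coefficients of the product are $O(|\lambda|^{-A})$ for every $A$. Up to an error $O(t^{-A})$ on $B$, the sum is therefore a trigonometric polynomial whose frequencies are zeros of $\prod_{|j|\le2t}(\xi^{(1)}-j)$, where $\xi^{(1)}$ is the first coordinate.

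If $q\le\max(p,2)$, take $t\asymp M$ and discard all $f_R$ with $R>t$. This gives the error $CM^{-\sigma}$. In steps 2--4 let $q>\max(p,2)$ and $t\asymp M/\log^7M$.

\textbf{2. One dyadic block.} Suppose $P_R$ is $(R,k,\eta)$-admissible and $\eta^{-1/\alpha}\le k\le R^n$. We claim that some measure $\nu_R$ on the zeros of $P_R(\cdot/R)$ satisfies
\begin{equation}\label{block}
\|f_R-\check\nu_R\|_{L_q(B)}\le CR^{-\sigma}\eta^\theta .
\end{equation}
For $\eta>1$ take $\nu_R=0$. Otherwise fix $h$ with $\hat h\in C_c^\infty(B_2)$ and $\hat h=1$ near $\overline B$. Since $\pi-1>2$, Poisson's formula gives
\[
\sum_{j\in\Z^n}e^{ij\cdot\xi}h(x-j)=\hat h(\xi)e^{ix\cdot\xi}\qquad\text{for }\xi\in I .
\]
The function $g=cR^{s-n/p}f_R(\cdot/R)$ has spectrum in $\overline B$. Thus $g=\sum a_jh(\cdot-j)$ with $a_j=g(j)$, and $\|a\|_p\le1$ for a suitable $c$.

Let $a^0$ consist of the $k_0=\lceil\eta^{-1/\alpha}\rceil$ largest entries of $a|_\Gamma$. Then
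\[
\|a-a^0\|_{\ell_q(\Gamma)}\le k_0^{1/q-1/p}\le\eta^\theta,\qquad
\eta\|a^0\|_2\le\eta k_0^{(1/2-1/p)_+}\le C\eta^\theta .
\]
Choose $\nu$ for $a^0$ by (\ref{adm}). We have
\[
g-(\hat h\nu)^\vee=\sum_{j\in\Z^n}\big(a_j-\check\nu(j)\big)h(\cdot-j).
\]
The sum over $j\in\Gamma$ has $L_q$ norm at most $C\eta^\theta$. The remaining sum is $O(R^{-A})$ on $B_R$ for every $A$, since its coefficients are $O(R^n)$. As $\eta\ge R^{-n/2}$, it is negligible. Scaling back proves (\ref{block}).

\textbf{3. The case $\sigma\ge\theta\beta$.} Use Proposition \ref{Psmall} for $t<R\le M^{\gamma/\sigma}$, and discard the higher blocks. The total degree is $O(t\log^6M)=o(M)$. By (\ref{block}), the error is at most
\[
CM^{-\gamma}+Ct^{-\gamma}\log^2M\sum_{t<R\le M^{\gamma/\sigma}}(R/t)^{\theta\beta_+-\sigma}
\le Ct^{-\gamma}\log^3M\le C\varepsilon_M .
\]

\textbf{4. The case $\tau:=\theta\beta-\sigma>0$.} Put
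\[
R_*=M^{1/(2\beta)},\qquad R_1=R_*(\log M)^{-6/\tau}.
\]
Discarding the blocks with $R>R_*$ costs $CR_*^{-\sigma}=C\varepsilon_M$.

For $t<R\le R_1$ use Proposition \ref{Psmall}, again with total degree $o(M)$. Since $n\alpha+\beta=1/2$, we have $\eta\le C(R/R_*)^\beta\log^6M$. The error (\ref{block}) is at most $CR_*^{-\sigma}(R/R_*)^\tau\log^6M$, and these errors sum to $O(R_*^{-\sigma})$.

For $R_1<R\le R_*$ use Proposition \ref{Punit} with $m=\lceil cM(R/R_*)^{\tau/\theta}\rceil\ge R^\beta$. Here $\eta\asymp(R/R_*)^{\beta-\tau/(2\theta)}$, so $k=\lceil\eta^{-1/\alpha}\rceil$ is at most a fixed power of $\log R$. For small $c$ the degrees sum to at most $M/8$. The errors are at most $CR_*^{-\sigma}(R/R_*)^{\tau/2}$, and they also sum to $O(R_*^{-\sigma})$.

\textbf{5. Ellipticity.} For fixed $M$, the measures $\nu$ have uniformly bounded variation and lie on a fixed compact set $Z\subset\{P=0\}$. Put $r=0$ if $K=W_p^s$, and define the real even polynomial
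\[
Q_\epsilon(\xi)=|\xi|^{2r}\Big(|\xi|^{2(M-r)}+\epsilon^{-2}P(\xi)^2P(-\xi)^2-\epsilon^{-1}\Big).
\]
Fix $\rho>0$. Within distance $\rho$ of each point of $Z$ there is a point where $|P(\xi)P(-\xi)|\ge c(\rho)>0$. For small $\epsilon$ the bracket is positive at these points and negative on $Z$. Hence every point of $Z$ is within $\rho$ of a real zero of $Q_\epsilon$.

Moving $\nu$ to these zeros changes $\check\nu$ on $B$ by at most $\rho\|\nu\|$, which is as small as we wish. The new function belongs to $S(Q_\epsilon)$. This space also contains the solutions of $\Delta^ru=0$, which settles the case $K=K^*_{r,p}$.
\end{proof}

The main theorem says that these rates cannot be improved, apart from the logarithm. This remains so for non-elliptic equations, and after adding $M^n$ arbitrary functions.

\begin{theorem}\label{Tmain}
Let $n\ge2$, $1\le p,q\le\infty$, $\sigma>0$, and let $K=W_p^s$ or $K=K^*_{r,p}$. The following hold for large $M$, uniformly in $0\le N\le M^n$.

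1. If $q\le\max(p,2)$, then $\delta_{M,N}(K,L_q)\asymp M^{-\sigma}$.

2. If $q>\max(p,2)$ and $\sigma\ge\theta\beta$, then
\[
cM^{-\gamma}\le\delta_{M,N}(K,L_q)\le CM^{-\gamma}(\log M)^{7\gamma+3}.
\]

3. If $q>\max(p,2)$ and $\sigma<\theta\beta$, then $\delta_{M,N}(K,L_q)\asymp M^{-\sigma/(2\beta)}$.
\end{theorem}

\begin{proof}
The upper bounds are given by Theorem \ref{TJ}. For the lower bounds we use $\psi,\Psi,V$ and $\epsilon_0$ from Lemma \ref{Ljet} below. For an integer $R$ put
\[
\Gamma_0=\Z^n\cap B_{\epsilon_0R},\qquad H=|\Gamma_0|\asymp R^n,\qquad k=2MR^{n-1}+N .
\]
We show that if $k\le H/4$, then
\begin{equation}\label{transfer}
\delta_{M,N}(K,L_q)\ge cR^{-s+n(1/p-1/q)}\,d_k(U_p^H,\ell_q^H).
\end{equation}

\textbf{1.} Dilate $B$ to $B_R$. An approximating space becomes $X=S+F\subset L_q(B_R)$, where $S$ is the closed space of solutions of an equation of order at most $2M$. Lifting an Auerbach basis of $X/S$, we may choose $F$ so that every $x\in X$ is $u+w$ with $u\in S$, $w\in F$ and $\|u\|_q\le(2N+1)\|x\|_q$.

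Put $\mathcal Ax=(\Psi*x)|_{\Gamma_0}$. Since $|\Psi|\le|\psi|$, the map $\mathcal A:L_q(B_R)\to\ell_q^H$ has norm at most $C$. The space $Y=V|_{\Gamma_0}+\mathcal AF$ has dimension at most $k$, and Lemma \ref{Ljet} gives
\[
\inf_{y\in Y}\|\mathcal Ax-y\|_q\le R^C2^{-R}\|x\|_q\qquad\text{for }x\in X .
\]

\textbf{2.} Fix a Schwartz function $h$ with spectrum in $[-2\pi,2\pi]^n$, with $h(0)=1$ and $h=0$ on $\Z^n\setminus\{0\}$. For $a\in U_p^H$ let $g_a=\sum_{j\in\Gamma_0}a_jh(\cdot-j)$. Then $\|g_a\|_p\le C$, $\|g_a\|_q\le CH$ and $\psi*g_a=g_a$. Since $\Psi=\psi$ on $B_{R/4}$, we have $\|\mathcal Ag_a-a\|_q=O(R^{-A})$ for every $A$.

In approximating $g_a$ from $X$, only elements with $\|x\|_q\le2\|g_a\|_q$ matter. Therefore
\[
d_k(U_p^H,\ell_q^H)\le C\sup_{a\in U_p^H}\inf_{x\in X}\|g_a-x\|_{L_q(B_R)}+O(R^{-A}).
\]
The left side is at least $c/H$ by Proposition \ref{Pfin}, so the last term can be absorbed. By (W2), $cR^{-s+n/p}g_a(R\,\cdot)\in K$. Scaling back gives (\ref{transfer}).

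\textbf{3.} Take $R=\lceil C_2M\rceil$, with $C_2$ so large that $k\le H/4$. Proposition \ref{Pfin} and (\ref{transfer}) give the two lower bounds
\[
cM^{-s}\qquad\text{and}\qquad cM^{-s+n(1/p-1/q)}\min(1,M^{n/q-n/2}).
\]
They prove items 1 and 2. For item 3 take $R=\lceil C_2M^{1/(2\beta)}\rceil\ge C_2M$. Then $H^{1/q}k^{-1/2}\asymp R^\beta M^{-1/2}\asymp1$, and we obtain the lower bound $cR^{-\sigma}$.
\end{proof}

It remains to prove the lemma. Fix a real even Schwartz function $\psi$ whose Fourier transform has compact support and equals $1$ on $[-2\pi,2\pi]^n$.

\begin{lemma}\label{Ljet}
There is $\epsilon_0\in(0,1/4)$ with the following property. For every large integer $R$ there is a real even $\Psi\in C_c^\infty(B_{R/2})$, with $|\Psi|\le|\psi|$ and $\Psi=\psi$ on $B_{R/4}$, such that for every $Q\ne0$ of degree at most $2M$ there is a space $V$ of polynomials with $\dim V\le2MR^{n-1}$ and
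\[
\inf_{v\in V}\ \sup_{B_{\epsilon_0R}}|\Psi*u-v|\le C2^{-R}\|u\|_{L_1(B_R)}
\]
for all solutions $u\in L_1(B_R)$ of $Q(D)u=0$. The constants do not depend on $Q$ or $M$.
\end{lemma}

\begin{proof}
We use an Ehrenpreis cutoff. Convolve $1_{B_{3R/8}}$ with $R$ copies of a fixed even probability density in $C_c^\infty(B_{1/8})$. Call the result $\chi$, and put $\Psi=\chi\psi$. Derivatives of order $j\le R$ of $\chi$ and of $\psi$ are bounded by $C^{j+1}$. So those of $\Psi$ are bounded by $C_0^{j+1}$.

Let $v$ be the Taylor polynomial of $\Psi*u$ at $0$ of degree $R-1$. On $B_{\epsilon_0R}$ the remainder is at most
\[
C_0^{R+1}\frac{(n\epsilon_0R)^R}{R!}\|u\|_1\le C_0(enC_0\epsilon_0)^R\|u\|_1 .
\]
This is the required bound if $\epsilon_0$ is small.

Let $\Pi_j$ be the space of polynomials of degree at most $j$. The polynomial $v$ is determined linearly by the functional $P\mapsto P(D)(\Psi*u)(0)$ on $\Pi_{R-1}$. Since $\Psi*u$ solves the equation in $B_{R/2}$, this functional vanishes on $Q\,\Pi_{R-1-2M}$. Hence all such $v$ lie in a space of dimension at most $\dim\Pi_{R-1}-\dim\Pi_{R-1-2M}\le2MR^{n-1}$.
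\end{proof}

\begin{remark}
For $q\ge p$ and every $\epsilon>0$, the polyharmonic space $S(|\xi|^{2M})$ has error at least $c_\epsilon M^{-\sigma(1+\epsilon)}$. It therefore misses the optimal rate by a power whenever $q>\max(p,2)$.

To see this, take a nonzero radial $\chi\in C_c^\infty(B)$, and put $R=M^{1+\epsilon}$ and $g=(\Delta^A\chi)(R\,\cdot)$. Then $cR^{-s+n/p}g\in K$. After averaging over rotations, a polyharmonic approximant $u$ of $g$ is a polynomial of degree less than $2M$, and we may assume $\|u\|_q\le2\|g\|_q$. Integration by parts and the polynomial inequalities of Bernstein and Nikolskii give $|\langle u,g\rangle|\le C_AR^{-n}(M/R)^{2A}M^{2n}$. For large $A$ this is negligible against $\langle g,g\rangle\asymp R^{-n}$. Hence $\|g-u\|_q\ge cR^{-n}/\|g\|_{q'}\ge cR^{-n/q}$.
\end{remark}

\section{The logarithmic factor and Gelfand widths}

For $2\le p<q$ we have $\gamma=s$, and Kashin's theorem for large smoothness contains no logarithm. For a single equation this is false. A related obstruction for subsets of the Walsh system is due to Bourgain; see \cite{GMPT}.

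\begin{theorem}\label{Tlog}
If $2\le p<q\le\infty$, then $\delta_{M,0}(K,L_q)\ge M^{-s}(\log M)^c$ for some $c>0$ and all large $M$.
\end{theorem}

\begin{proof}
Fix $Q$ of degree at most $2M$. Let $\Lambda\ge M$ and $A$ be integers, to be chosen in step 4, with $A$ independent of $M$.

\textbf{1. Many frequencies are almost absent from $S(Q)$.} Put $\rho=1/(A+1)$. Apply Lemma \ref{Ljet} with $R=\Lambda$, dilated from $B_\Lambda$ to $B_\rho$. Keep the notation $\Psi,V$, with $\Psi$ dilated so as to preserve its integral. Fix an even probability density $\varphi\in C_c^\infty(B_{\epsilon_0\rho})$, and put $\varphi_\lambda=\varphi e^{i\lambda\cdot x}$ for $\lambda\in\{1,\dots,\Lambda\}^n$.

We have $\|\Psi*\varphi_\lambda-\varphi_\lambda\|_2=O(1/\Lambda)$. So every solution $u$ in $B_\rho$ satisfies
\[
|\langle u,\varphi_\lambda\rangle|\le C_A\big(\|P_V\varphi_\lambda\|_2+1/\Lambda\big)\|u\|_{L_2(B_\rho)},
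\]
where $P_V$ is the orthogonal projection in $L_2(B_{\epsilon_0\rho})$. Bessel's inequality gives $\sum_\lambda\|P_V\varphi_\lambda\|_2^2\le C_A\dim V$. Thus $\|P_V\varphi_\lambda\|_2\le C_A(M/\Lambda)^{1/2}$ for at least half of the $\lambda$. Call these \emph{good}.

By translation invariance, convolution with a good $\varphi_\lambda$ maps a solution $u$ in $B_t$ to a solution in $B_{t-\rho}$ bounded by $C_A(M/\Lambda)^{1/2}\|u\|_{L_2(B_t)}$. Iterate $A$ times, and let $\Phi$ be the $A$-fold convolution power of $\varphi$. For good $\lambda$ and $u\in S(Q)$ we get
\begin{equation}\label{good}
|\langle u,\Phi e^{i\lambda\cdot x}\rangle|\le C_A(M/\Lambda)^{A/2}\|u\|_{L_2(B)}.
\end{equation}

\textbf{2. A cube of good frequencies.} We use the argument of Szemer\'edi's cube lemma \cite{Sz}. On some line parallel to $e_1$ the good frequencies form a set $G_0\subset\{1,\dots,\Lambda\}$ of density at least $\mu_0=1/2$.

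Suppose $G_j$ has density at least $\mu_j$, and let $z\le\mu_j\Lambda/5$ be a positive integer. The translates $G_j+lz$, $0\le l<\lceil4/\mu_j\rceil$, lie in $[1,2\Lambda]$. By Bonferroni's inequality two of them share at least $\mu_j^2\Lambda/8$ points. So for some $z_{j+1}\in[z,5z/\mu_j]$, the set $G_{j+1}=G_j\cap(G_j-z_{j+1})$ has density at least $\mu_{j+1}=\mu_j^2/8$.

Take $z=\lceil\sqrt M\rceil$ at the first step and $z=C_3z_j$ afterwards, with a fixed large integer $C_3$. Since $\mu_j=8\cdot16^{-2^j}$, we can perform $J=\lfloor\frac12\log_2\log M\rfloor$ steps, and all $z_j$ are $M^{1/2+o(1)}$. We obtain $\lambda_0$ such that all the frequencies $\lambda_0+\sum_j\epsilon_jz_je_1$, $\epsilon_j\in\{0,1\}$, are good.

\textbf{3. Test functions.} On the circle with normalized measure let $a(y)=1+e^{iy}$. Since $\|a\|_{p'}>\|a\|_{q'}$, there is a trigonometric polynomial $b$ with $\int b\bar a=1$ and $\|b\|_p\|a\|_{q'}<1$. Choose trigonometric polynomials $b_1\ge|b|^p$ and $a_1\ge|a|^{q'}$ with
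\[
\vartheta:=\Big(\int b_1\Big)^{1/p}\Big(\int a_1\Big)^{1/q'}<1 .
\]
Fix a Schwartz function $h\ge0$ with compact spectrum and $h\ge1$ on $B$. Put
\[
f=he^{i\lambda_0\cdot x}\prod_{j=1}^Jb(z_jx_1),\qquad
\phi=\Phi e^{i\lambda_0\cdot x}\prod_{j=1}^Ja(z_jx_1).
\]
Let $T$ be one of $b\bar a,a_1,b_1$. If $C_3$ is large, the product $\prod_jT(z_jx_1)$ has constant term $(\int T)^J$. Its other frequencies have modulus at least $z_1/2$, and its coefficients have absolute sum at most $C^J$. Integration against a fixed Schwartz function therefore sees only the constant term, up to $O(C^J/\sqrt M)$. Using $h^p\le Ch$ and $\Phi^{q'}\le C_A\Phi$, we conclude that
\[
|\langle f,\phi\rangle|\ge\tfrac12,\qquad\|f\|_p\|\phi\|_{q'}\le C_A\vartheta^J .
\]

\textbf{4.} Take $\Lambda=\lceil\vartheta^{-J/(2s)}M\rceil$. In approximating $f$ by $u\in S(Q)$ we may assume $\|u\|_q\le2\|f\|_{L_q(B)}$, so that $\|u\|_2\le C\|b\|_\infty^J$. The function $\phi$ is a sum of $2^J$ terms covered by (\ref{good}). Thus
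\[
|\langle u,\phi\rangle|\le C_A\big(2\|b\|_\infty\vartheta^{A/(4s)}\big)^J .
\]
Fix $A$ so that the bracket is less than $1$. For large $M$ it follows that $\|f-u\|_q\ge1/(4\|\phi\|_{q'})$. By (W2), $c\Lambda^{-s}f/\|f\|_p\in K$. Hence
\[
\dist(S(Q),K)\ge c\Lambda^{-s}\vartheta^{-J}\ge cM^{-s}\vartheta^{-J/2},
\]
and $\vartheta^{-J/2}$ is comparable to a positive power of $\log M$.
\end{proof}

We have not determined the exact power of the logarithm in item 2 of Theorem \ref{Tmain}, nor whether a logarithm is needed when $p<2$.

We turn to the Compressive Sensing form of the result. A signal supported in $\overline B$ is to be recovered from its Fourier transform on $Z=\{\xi\in\R^n:Q(\xi)=0\}$, where we may choose any $Q\ne0$ of degree at most $2M$. Up to the usual factor $2$, the least worst-case error is the \textbf{Gelfand width}
\[
\delta^M=\inf_Z\sup\big\{\|f\|_q:\ \operatorname{supp}f\subset\overline B,\ \|\Delta^rf\|_{L_p(\R^n)}\le1,\ \hat f|_Z=0\big\}.
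\]

\begin{theorem}
Let $2r>n(1/p-1/q)_+$. Then $\delta^M$ satisfies the bounds of Theorems \ref{Tmain} and \ref{Tlog} with $s=2r$ and with $(p,q)$ replaced by $(q',p')$.
\end{theorem}

\begin{proof}
By Young's inequality, $|\mathcal G(x-y)|$ defines a bounded form on $L_p(B)\times L_{q'}(B)$. This justifies the changes of order of integration below.

For the upper bound let $\|g\|_{L_{q'}(B)}\le1$. The function $G=\mathcal G_0*g$ satisfies (W1) with exponent $q'$. The proof of Theorem \ref{TJ} approximates it in $L_{p'}(B)$ by some $\check\nu$, where $\nu$ lies on a fixed symmetric set $Z$ of the allowed kind. If $f$ is as in the definition of $\delta^M$, then
\[
\Big|\int fg\Big|=\Big|\int_B\Delta^rf\,(G-\check\nu)\Big|\le\|G-\check\nu\|_{L_{p'}(B)} .
\]

For the lower bound let $Q$ define $Z$, and put $S=S(|\xi|^{2r}Q(-\xi))\subset L_{p'}(B)$. This space is closed, and weak-star closed if $p'=\infty$. By the Hahn--Banach theorem there are $G\in K^*_{r,q'}$ and $\phi\in L_p(B)$ of norm one, with $\int\phi u=0$ on $S$ and
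\[
\Big|\int\phi G\Big|\ge\tfrac12\delta_{M+r,0}(K^*_{r,q'},L_{p'}).
\]
Put $f=\mathcal G*\phi$, so that $\Delta^rf=\phi$. For $x\notin\overline B$ we have $\mathcal G(x-\cdot)\in S$, hence $f(x)=0$. For $\xi\in Z$, a smooth solution of $\Delta^ru=e^{-ix\cdot\xi}$ on $\R^n$ restricts to an element of $S$, hence $\hat f(\xi)=\int\phi u=0$. Finally, $G-\mathcal G*(1_B\Delta^rG)\in S$. Therefore $|\int\phi G|=|\int_Bf\,\Delta^rG|\le\|f\|_q$.
\end{proof}

\section{Appendix on the weighted restricted isometry estimate}

\subsection{Proof of Theorem \ref{Trip}}

We combine chaining with Maurey's random sparsification, as is done for $w=1$ in \cite{RV,HR}. With a weight, the form $F_{a,b}$ below no longer factors. The additional ingredient is the function $G_{a,b}$, which bounds the sparsification error and is itself controlled by (\ref{rip}).

\textbf{(1)} We may assume $w(0)=0$. Splitting vectors into four parts, we may also assume that $a,b$ are nonnegative and $k$-sparse, with $\ell_2$ norm at most $1$. Then $\|a\|_1,\|b\|_1\le\sqrt k$. Define on $\Xi$
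\begin{gather*}
U_x^a=\sum_yw(x-y)a_ye^{-iy\cdot\xi},\qquad
V_y^b=\sum_xw(x-y)b_xe^{ix\cdot\xi},\\
F_{a,b}=\sum_xb_xe^{ix\cdot\xi}U_x^a=\sum_ya_ye^{-iy\cdot\xi}V_y^b,\\
G_{a,b}=k^{-1/2}\sum_xb_x|U_x^a|^2+k^{-1/2}\sum_ya_y|V_y^b|^2 .
\end{gather*}
Since $\E F_{a,b}=0$, we have $\langle E_wa,b\rangle=(\E_m-\E)F_{a,b}$.

Each $U_x^a$ and each $\overline{V_y^b}$ is the Fourier transform of a $k$-sparse vector of norm at most $1$. So on the event (\ref{rip}),
\begin{equation}\label{Gmean}
(\E+\E_m)G_{a,b}\le5\qquad\text{for all our pairs }(a,b).
\end{equation}
The Fourier coefficients of $F_{a,b}$ are those of $\hat a\overline{\hat b}$ multiplied by $w$. Hence, for arbitrary real vectors,
\begin{equation}\label{pars}
\E|F_{a,b}|^2\le\E|\hat a\hat b|^2 .
\end{equation}

\textbf{(2)} Let $j\ge1$ be an integer and $\lambda=k/j$. Put $b'=\frac{\sqrt k}{j}\sum_{l=1}^jY_l$. Here the $Y_l$ are independent, and $Y_l$ equals the basis vector at $x$ with probability $b_x/\sqrt k$ and equals $0$ with the remaining probability. Then $b'$ has mean $b$ and $\|b'\|_1\le\sqrt k$.

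Fix $A$ and coefficients $c_x$. By the inequalities of Hoeffding and Bernstein, respectively, each of the following holds with probability at least $1-R^{-A}$:
\begin{align*}
\Big|\sum c_x(b_x-b_x')\Big|&\le C_A\sqrt{L\lambda}&&\text{if }\max|c_x|\le1,\\
\Big|\sum c_x(b_x-b_x')\Big|&\le C_A\Big(L\lambda+k^{-1/2}\sum b_x|c_x|^2\Big)&&\text{if }\max|c_x|\le\sqrt k .
\end{align*}
In the second line the variance term has been bounded by the arithmetic-geometric mean inequality. A union bound gives a value of $b'$ such that, for all $\xi\in\Xi$ and $y\in\Gamma$,
\[
|\hat b-\hat b'|+|V_y^b-V_y^{b'}|\le C\sqrt{L\lambda},\qquad
|F_{a,b}-F_{a,b'}|\le C(L\lambda+G_{a,b}).
\]
In particular $k^{-1/2}\sum_ya_y|V_y^{b'}|^2\le2G_{a,b}+CL\lambda$. Also $|V_y^{b'}|\le\sqrt k$. With $b'$ fixed, the same construction gives $a'$ such that on $\Xi$
\[
|\hat a-\hat a'|\le C\sqrt{L\lambda},\qquad
|F_{a,b'}-F_{a',b'}|\le C(L\lambda+G_{a,b}).
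\]

\textbf{(3)} Assign one such $(a',b')$ to each pair $\omega=(a,b)$. There are at most $(|\Gamma|+1)^{2j}\le e^{CjL}$ possible values. Among the pairs with a given value choose one representative, and let $\omega_j$ be the representative of $\omega$. None of these choices involves the sample $\xi_1,\dots,\xi_m$.

If $\omega_j=(\tilde a,\tilde b)$, then $F_\omega-F_{\omega_j}=F_{a-\tilde a,b}+F_{\tilde a,b-\tilde b}$. By (\ref{pars}) and step (2),
\begin{equation}\label{incr}
\E|F_\omega-F_{\omega_j}|^2\le CL\lambda,\qquad
|F_\omega-F_{\omega_j}|\le C(L\lambda+G_\omega+G_{\omega_j}).
\end{equation}

\textbf{(4)} Let $j=1,2,4,\dots,j_*$, where $k\le j_*<2k$. Put $Z_1=F_{\omega_1}$, and $Z_j=F_{\omega_j}-F_{\omega_{j/2}}$ for $j\ge2$. Then $|Z_1|\le k$, and $\E|Z_1|^2\le k$ by (\ref{pars}). Truncate at a large multiple of $Lk/j$:
\[
Z_j'=Z_j\min\Big(1,\frac{C_4Lk}{j|Z_j|}\Big).
\]
Then $Z_1'=Z_1$. By (\ref{incr}), for $j\ge2$,
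\begin{equation}\label{rest}
|Z_j-Z_j'|\le C(G_\omega+G_{\omega_j}+G_{\omega_{j/2}}).
\end{equation}
As $\omega$ varies, $Z_j'$ ranges over a fixed family of at most $e^{CjL}$ functions. They satisfy $|Z_j'|\le CLk/j$ and $\E|Z_j'|^2\le CLk/j$. By Bernstein's inequality and a union bound, with probability at least $1-1/R$, for all $j$ and $\omega$,
\[
|(\E_m-\E)Z_j'|\le C\Big(\sqrt{kL^2/m}+kL^2/m\Big)\le C .
\]
Assume that this event and (\ref{rip}) both hold, and write
\[
F_\omega=\sum_jZ_j'+\sum_j(Z_j-Z_j')+(F_\omega-F_{\omega_{j_*}}).
\]
Apply $\E_m-\E$. There are $O(L)$ values of $j$, so the first sum contributes $O(L)$. The second contributes $O(L)$ by (\ref{rest}) and (\ref{Gmean}). The last term contributes $O(L)$ by (\ref{incr}) with $\lambda\le1$ and (\ref{Gmean}). Hence $|\langle E_wa,b\rangle|\le CL$. \qed

\begin{thebibliography}{99}

\bibitem{Bo} O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, C. R. Math. Acad. Sci. Paris 334 (2002).

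\bibitem{CT} E. Cand\`es, T. Tao, Near-optimal signal recovery from random projections: universal encoding strategies?, IEEE Trans. Inform. Theory 52 (2006).

\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.

\bibitem{Gl} E. D. Gluskin, Norms of random matrices and widths of finite-dimensional sets, Mat. Sb. 120 (1983).

\bibitem{GMPT} O. Gu\'edon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, Rev. Mat. Iberoam. 24 (2008).

\bibitem{HR} I. Haviv, O. Regev, The restricted isometry property of subsampled Fourier matrices, Proc. SODA 2016.

\bibitem{Is} R. S. Ismagilov, Widths of sets in linear normed spaces and approximation of functions by trigonometric polynomials, Uspekhi Mat. Nauk 29:3 (1974).

\bibitem{Ka1} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).

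\bibitem{Ka2} B. S. Kashin, Widths of Sobolev classes of small-order smoothness, Vestnik Moskov. Univ. Ser. I Mat. Mekh. (1981), no. 5.

\bibitem{Kol} A. Kolmogoroff, \"Uber die beste Ann\"aherung von Funktionen einer gegebenen Funktionenklasse, Ann. of Math. 37 (1936).

\bibitem{K1} O. Kounchev, Infinite-dimensional generalization of Kolmogorov widths, arXiv:1103.1906.

\bibitem{K2} O. Kounchev, On a hierarchy of infinite-dimensional spaces and related Kolmogorov-Gelfand widths, arXiv:1104.0791.

\bibitem{K3} O. Kounchev, Harmonicity modulus and applications to the approximation by polyharmonic functions, arXiv:1005.4970.

\bibitem{Mai} V. E. Maiorov, On linear widths of Sobolev classes and chains of extremal subspaces, Mat. Sb. 113 (1980).

\bibitem{Mak} Y. Makovoz, On trigonometric $n$-widths and their generalization, J. Approx. Theory 41 (1984).

\bibitem{Pi} A. Pinkus, $n$-Widths in Approximation Theory, Springer, 1985.

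\bibitem{Ro} H. P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, Israel J. Math. 8 (1970).

\bibitem{RV} M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Comm. Pure Appl. Math. 61 (2008).

\bibitem{Sz} E. Szemer\'edi, On sets of integers containing no four elements in arithmetic progression, Acta Math. Acad. Sci. Hungar. 20 (1969).

\bibitem{To} P. A. Tomas, A restriction theorem for the Fourier transform, Bull. Amer. Math. Soc. 81 (1975).

\bibitem{Vy} J. Vyb\'iral, Widths of embeddings in function spaces, J. Complexity 24 (2008).

\end{thebibliography}

\end{document}
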